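# Minimax Regression with Asymmetric Heavy-Tail Noise when the Conditional Quantiles Lie in a Convex Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile regressions are stable under heavy-tail noise, but they miss the conditional mean when the noise is asymmetric. Takeuchi, Bengio and Kanamori corrected this bias under a location-scale noise model. They conjectured that the noise model becomes unnecessary when enough quantiles are combined, possibly at a cost in accuracy. We prove a minimax form of this conjecture and show that the cost is at most polylogarithmic.

Let $K$ be a symmetric convex class of functions bounded by 1 and containing the constant 1. Suppose that the conditional quantile of each order $u$ lies in $\Lambda(\min(u,1-u))K$, where the envelope $\Lambda$ is nonincreasing and integrable. For every such $K$ and $\Lambda$ and every known design, the minimax $L^2$ error for the conditional mean is $\int_0^{1/2}\Lambda(t)\rho(nt)\,dt$, up to logarithmic factors. Here $\rho(m)$ is the entropy rate of $K$ for $m$ observations with Gaussian noise. The lower bound already holds for multiplicative noise.

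For $s$-Hölder quantiles, a uniform design on $[0,1]^d$ and $\Lambda(t)=t^{-1/\alpha}$ with $1<\alpha<2$, the rate is $n^{-s/(2s+d)}+n^{-(1-1/\alpha)}$. This is polynomially faster than is possible when only the mean is smooth. For i.i.d. data and a known envelope, we also give an estimator built from $O(\log n)$ ordinary quantile regressions and least squares fits. It satisfies the same bound with the least squares rate of $K$ in place of $\rho$.

## 1 Introduction

Insurance claims have a long right tail, and a premium must reflect their conditional mean $\mu(x)=E[Y|X=x]$. The largest observations make least squares (LS) unstable. They also carry a substantial part of the mean, so they cannot be discarded.

The RRAT method of Takeuchi, Bengio and Kanamori [1] learns the shape of $\mu$ by quantile regression and leaves only a small correction to LS. It is justified for the noise structure

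$$Y=\mu(X)+Z\,g(\mu(X)),\qquad Z\text{ independent of }X,\quad E[Z]=0. \tag{1}$$

Section 3.3 of [1] conjectures that sufficiently many quantile regressions would make (1) unnecessary. It also cautions that the more complex correction could erode the benefit.

We determine what happens when (1) is removed and one assumes only that the quantile regressions are well specified in multiples of a bounded symmetric convex class, with an integrable envelope. We find the minimax error, up to logarithmic factors, for every such class, every envelope and every known design. It agrees with the minimax error for multiplicative noise, a special case of (1). In this sense the noise structure can be dropped at almost no cost.

The result concerns estimation error. An exact formula for the mean in terms of a prescribed finite list of quantiles is impossible, since two laws can share those quantiles and have different means.

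We use the following notation. The pairs $(X_i,Y_i)$, $i\le n$, are independent with a common conditional law, and $n\ge8$. We write $Y_i=Q_{U_i}(X_i)$, where the conditional quantile $Q_u(x)$ is nondecreasing in $u$ and the $U_i$ are independent uniform variables, independent of the inputs. The *design* $P$ is the average of the laws of the $X_i$, so both fixed and i.i.d. inputs are covered. The norm and inner product of $L^2(P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We put $\bar u=\min(u,1-u)$. Unless stated otherwise, $c$, $C$ and the constants implied by $\lesssim$ are absolute.

## 2 Robust Methods

Suppose the noise has only a moment of order $\alpha\in(1,2)$, and put $\gamma=1-1/\alpha$. A single mean can then be estimated at the optimal rate $n^{-\gamma}$ [2]. For linear regression with $d$ parameters, adaptive Huber regression attains $(d/n)^\gamma$ [3]. Tajdini, Lee, Scarlett and Jamieson [4] obtain this rate under weak design conditions and prove a matching lower bound. Baraud and Maillard [5] give bounds of the same form for heteroscedastic errors and shape-restricted models. In these results the complexity of the whole model is charged at the slow exponent $\gamma$.

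Faster rates are known when the noise is structured. Combinations of quantile regressions [6] have been studied for location-scale noise [1, 7] and additive noise [8]. Zhao and Yang [9] obtain the usual entropy rates for location-scale models with a known noise density.

A third line of work estimates averages of conditional quantiles. With $\ell_u(y,q)=(1-u)q+(y-q)_+$, Rockafellar and Uryasev [10] showed that

$$\min_q E[\ell_u(Y,q)\,|\,X=x]=\int_u^1Q_v(x)\,dv, \tag{2}$$

with the minimum attained at $Q_u(x)$. The loss $\ell_u$ differs from the usual quantile loss only by a function of $y$. Regression on pseudo-responses derived from (2), or from related identities, is developed for linear models in [11, 12]. We use this device too.

Applying (2) to the mean, for a general class and without (1), raises three problems:

(i) Quantile curves of different orders need not share any parameters.

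(ii) Without a lower bound on the density, an individual quantile cannot be estimated at any uniform rate.

(iii) At order $1-t$, approximating a curve slightly from below can cost about $1/t$ times as much as approximating it from above. An $L^2$ approximation does not control the sign of its error.

## 3 Regression by Quantile Layers

### 3.1 Introductory Example

Let $X$ be uniform on $[0,1]$ and let $Q_{1-t}(x)=b(x)\,t^{-\xi(x)}$, where $b>0$ and $0<\xi\le2/3$ are Lipschitz. The tail index varies with $x$, so this is not a location-scale model. The Lipschitz norm of $Q_{1-t}$ is at most of order $t^{-2/3}$, up to a logarithm. We use only this fact.

Cut $\mu=\int_0^1Q_u\,du$ into dyadic *layers*. The layer between orders $1-2t$ and $1-t$ has Lipschitz norm at most about $t^{1/3}$, and about $nt$ observations fall in it. If it can be learned at the ordinary Lipschitz rate for that sample size, its error is about $t^{1/3}(nt)^{-1/3}=n^{-1/3}$. There are logarithmically many relevant layers, so we may hope for the Gaussian rate even when the variance is infinite.

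This suggests an answer to problem (i): fit every layer separately, with fewer degrees of freedom further out in the tail.

### 3.2 Algorithm

Throughout, $K$ is a convex set of measurable functions with $K=-K$, $1\in K$, and $|f|\le1$ for all $f\in K$. Let $H(\varepsilon)$ be the logarithm of the largest number of elements of $K$ at mutual $L^2(P)$ distances greater than $\varepsilon$. For real $m>0$ define

$$\rho(m)=\inf\big(\{\varepsilon\in(0,1]:H(\varepsilon)\le m\varepsilon^2\}\cup\{1\}\big). \tag{3}$$

This is the classical entropy rate for $m$ observations with Gaussian noise [13].

Put $k=\lfloor\log_2n\rfloor$, $t_j=2^{-j}$ and $\rho_j=\rho(nt_j)$. For $1\le j\le k$, fix a $\rho_j$-net $\mathcal N_j\subset K$ with $\log|\mathcal N_j|\le nt_j\rho_j^2$. Appendix A shows that such nets exist.

**Algorithm LAYER($R$)**

**Input:** the data, the class $K$, the design $P$ and a number $R>0$. Set $L_j=R/(t_j\rho_j)$.

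**(1)** For $j\le k$, let $\mathcal Q_j=\{\max_{1\le\nu\le j}L_\nu v_\nu:\ v_\nu\in\mathcal N_\nu\}$, with the maximum taken pointwise. For a weight function $w\ge0$, define the optimal value of a weighted quantile regression,

$$V_j(w)=\min_{q\in\mathcal Q_j}\frac1n\sum_iw(X_i)\,\ell_{1-t_j}(Y_i,q(X_i)).$$

For $j<k$ and signed $w=w_+-w_-$, put $T_j(w)=(V_j-V_{j+1})(w_+)-(V_j-V_{j+1})(w_-)$.

**(2)** For $j<k$, put $c_j=R/\rho_{j+1}$ and $\hat\theta_j=c_j\hat v_j$, where

$$\hat v_j\in\underset{v\in\mathcal N_{j+1}}{\operatorname{argmin}}\ \max_{w\in\mathcal N_{j+1}-\mathcal N_{j+1}}\frac{|T_j(w)-c_j\langle w,v\rangle|}{\|w\|+\rho_{j+1}}. \tag{4}$$

**(3)** Repeat steps (1) and (2) with responses $-Y_i$, obtaining $\hat\theta_j^-$.

**Output:** $\hat\mu_R=\sum_{j<k}(\hat\theta_j-\hat\theta_j^-)$.

Problem (ii) is avoided because only the optimal *values* of the quantile regressions are used. These are stable even when the minimizers are not. Problem (iii) is handled by the maximum in $\mathcal Q_j$: the finely approximated central quantiles act as a floor for the coarsely approximated extreme ones. Step (2) is a minimum-distance rule in the manner of Yatracos [14].

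### 3.3 Applicable Class of Problems

An *envelope* is a positive, nonincreasing, integrable function $\Lambda$ on $(0,1/2]$. Let $\mathcal M(K,\Lambda)$ be the set of conditional laws satisfying

$$Q_u\in\Lambda(\bar u)K\qquad\text{for all }0<u<1, \tag{5}$$

and define

$$R_n=\int_0^{1/2}\Lambda(t)\,\rho(nt)\,dt. \tag{6}$$

For example, model (1) with $\mu\in K$, $g\circ\mu\in K$, $g\ge0$ and $E|Z|^\alpha\le1$ satisfies (5) with $\Lambda(t)=1+t^{-1/\alpha}$. In general, (5) allows atoms, gaps in the support, and skewness or tail behaviour that changes with $x$.

The upper bound also allows (5) to hold only approximately.

> **Theorem 1.** Let $\Lambda$ be an envelope, and let $a\ge0$ be nonincreasing and integrable on $(0,1/2]$. Suppose that, for every $u$, we have $|Q_u|\le\Lambda(\bar u)$ pointwise and the $L^2(P)$ distance from $Q_u$ to $\Lambda(\bar u)K$ is at most $a(\bar u)$. Put $R^*=R_n+\int_0^{1/2}a(t)\,dt$.
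>
> (a) For each $R\ge R^*$, with probability at least $1-n^{-3}$,
> $$\|\hat\mu_R-\mu\|\le C_0R\log^3n,$$
> where $C_0$ is an absolute constant.
>
> (b) There is an estimator $\hat\mu$, depending only on the data, $K$ and $P$, such that $\|\hat\mu-\mu\|\le6C_0R^*\log^3n$ with probability at least $1-1/n$ whenever $1/n\le R^*\le n$.
>
> (Proof in appendix A.)

Under (5) we may take $a=0$, so that $R^*=R_n$. The next theorem shows that multiplicative noise already forces this error.

> **Theorem 2.** For every $K$, every envelope $\Lambda$, every design and every estimator $\hat\mu$, there is a law in $\mathcal M(K,\Lambda)$ under which
> $$\|\hat\mu-\mu\|\ge cR_n/\log^2n$$
> with probability at least $1/5$. This law can be chosen of the form $Y=\mu(X)(1+Z)$, with $\mu>0$ and with $Z$ continuous, centered and independent of $X$ (proof in appendix B).

Call *minimax error* the infimum of the errors that an estimator can guarantee, with probability greater than $4/5$, throughout a model. By the two theorems, **the model $\mathcal M(K,\Lambda)$ and its submodel with noise structure (1) both have minimax error $R_n$, up to powers of $\log n$.** The constants do not depend on the class, the envelope or the design.

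Convexity cannot be omitted. On $[0,1]$ with the uniform design, consider the nonconvex class of functions $b\,\mathbf 1_{[z,1]}$ with $|b|\le1$ and $0\le z\le1$, and take $\Lambda=1$. Then (6) is $O(\sqrt{\log n/n})$. Every binary response with a continuous nondecreasing mean has its quantiles $\mathbf 1\{\mu(x)\ge1-u\}$ in this class. The minimax error is therefore at least of the isotonic order $n^{-1/3}$.

### 3.4 Some Properties for Practical Applications

LAYER searches over nets and uses $P$. The following version uses a known envelope instead, and solves only convex problems.

**Algorithm LAYER-LS**

**Input:** the data, the class $K$ and an envelope $\Lambda$.

**(1)** For $j=1,\dots,k$, draw $\tau_j$ uniformly from $[t_{j+1},t_j]$, independently of the data. At the orders $u=\tau_j$ and $u=1-\tau_j$, fit an ordinary quantile regression $\hat q_u$ over $\Lambda(t_{j+1})K$.

**(2)** For each pair $u<u'$ of consecutive orders, let $j$ be the larger of their indices. Fit LS over the class $(u'-u)\Lambda(t_{j+1})K$ to the pseudo-responses

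$$\tilde Y_i=\ell_u(Y_i,\hat q_u(X_i))-\ell_{u'}(Y_i,\hat q_{u'}(X_i)).$$

**Output:** the sum $\tilde\mu$ of these $2k-1$ fits.

For this algorithm we make the usual assumptions that the minimizers exist and that suprema over $K$ can be taken over a countable subclass. Let $r$ be any nonincreasing function on $(0,\infty)$ such that, for all integers $m\ge1$,

$$r(m)\ge m^{-1/2},\qquad E\sup_{f\in K,\ \|f\|\le r(m)}\ \sum_{i\le m}\epsilon_if(X_i)\le m\,r(m)^2. \tag{7}$$

Here the $X_i$ are i.i.d. with law $P$ and the $\epsilon_i$ are independent random signs. This is the standard local Rademacher rate for LS with bounded responses [15].

> **Theorem 3.** If the data are i.i.d., with arbitrary unknown $P$, and (5) holds, then
> $$E\|\tilde\mu-\mu\|\le C\sqrt{\log n}\int_0^{1/2}\Lambda(t)\,r(nt)\,dt$$
> (proof in appendix C).

No density is assumed here either. The random choice of orders supplies, on average, the curvature that a density bound normally provides.

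In the next statements $\Lambda(t)=t^{-1/\alpha}$, with $1<\alpha<2$ and $\gamma=1-1/\alpha$. Rates omit logarithmic factors. Constants may depend on $\alpha$, and in Property 1 also on the fixed class.

> **Property 1.** If $H(\varepsilon)\asymp\varepsilon^{-p}$ for $0<\varepsilon\le1$, the minimax error in $\mathcal M(K,\Lambda)$ is $n^{-1/(2+p)}+n^{-\gamma}$. For the unit $s$-Hölder ball and the uniform design on $[0,1]^d$, it is
> $$n^{-s/(2s+d)}+n^{-\gamma},$$
> and LAYER-LS attains it when $s>d/2$. If one assumes only that $\mu$ lies in this ball and that $E[|Y|^\alpha|X]\le1$, every estimator has worst-case root mean squared error at least of order $n^{-\gamma s/(s+\gamma d)}$ (proof in appendix D).

For these classes the total error is the Gaussian regression error plus the error of estimating one heavy-tailed mean. The Gaussian rate is attained exactly when $\alpha\ge1+s/(s+d)$, a threshold that is always below 2. For $s=d=1$ and $\alpha=3/2$, the rate is $n^{-1/3}$, whereas the assumptions on the mean and moment alone allow at best $n^{-1/4}$.

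> **Property 2.** Let $K$ be the closed convex hull of $\pm1$ and the neural units $\pm\tanh(b\cdot x+b_0)$ on $\mathbb R^d$, with $d\le n$. For i.i.d. data satisfying (5), LAYER-LS has error at most $(d/n)^{\min(1/4,\gamma)}$ under every design (proof in appendix D).

Thus the familiar rate $(d/n)^{1/4}$ for one-hidden-layer networks [16] persists for all $\alpha\ge4/3$.

## 4 Application to Linear Premium Models

Suppose that a premium depends on $d$ binary rating factors and that every conditional quantile is affine in these factors. Take $K$ to be the affine functions bounded by 1. Condition (5) then reduces to the tail bound $|Q_u|\le\Lambda(\bar u)$. By Markov's inequality, it holds with $\Lambda(t)=t^{-1/\alpha}$ whenever $E[|Y|^\alpha|X]\le1$.

> **Property 3.** Let the inputs be i.i.d. uniform on $\{-1,1\}^d$, with $d\le\sqrt n$. Among laws whose conditional quantiles are all affine and satisfy $|Q_u|\le\bar u^{-1/\alpha}$, the minimax error is, up to logarithmic factors,
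> $$n^{-\gamma}\max\{1,\ d^{\,3/2-2/\alpha}\}.$$
> LAYER-LS attains it with $O(\log n)$ linear and convex quadratic programs (proof in appendix D).

The general bounds of [3, 4], which do not use linearity of the quantiles, give $(d/n)^\gamma$ here. Property 3 has a smaller power of $d$ for every $\alpha\in(1,2)$. For $\alpha\le4/3$ the power of $d$ disappears.

## 5 Conclusion

When the conditional quantiles lie in multiples of a bounded symmetric convex class with an integrable envelope, formula (6) gives the minimax error for the conditional mean up to logarithmic factors. Each quantile contributes its size, multiplied by the Gaussian rate for the number of observations beyond it. Adding the noise structure of [1] improves this error by at most logarithmic factors.

The exact logarithmic factors remain open. So does efficient attainment of (6) for general classes on which the LS rate is slower than the entropy rate.

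## A Proof of Theorem 1

**proof:** *Preliminaries.* The function $H$ is nonincreasing. It is right-continuous because separation is strict. Hence, if $\rho(m)<1$, then $H(\rho(m))\le m\rho(m)^2$, and a maximal separated set is the required net. If $\rho(m)=1$, the net $\{0\}$ suffices.

Clearly $\rho$ is nonincreasing. If $m<m'$ and $\rho(m')<1$, then $\varepsilon=\rho(m')\sqrt{m'/m}$ satisfies $H(\varepsilon)\le m\varepsilon^2$. It follows that $m\rho(m)^2$ is nondecreasing. Since $\pm1\in K$, we also have $m\rho(m)^2\ge\log2$ for $m\ge1$.

Consequently $z_j=nt_j\rho_j^2$ is nonincreasing in $j$ and at least $\log2$, the sequence $\rho_j$ is nondecreasing, and $L_j\le L_{j+1}\le2L_j$.

Fix $R\ge R^*$. By monotonicity, $t_j\Lambda(t_j)\rho_j\le R$ and $t_ja(t_j)\le R$. In particular $\Lambda(t_j)\le L_j$. Write $q_j=Q_{1-t_j}$. There are $v_j^*\in\mathcal N_j$ such that $e_j=|L_jv_j^*-q_j|$ satisfies

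$$e_j\le2L_j,\qquad t_j\|e_j\|\le2R. \tag{8}$$

The layers to be estimated are $\theta_j=\int_{t_{j+1}}^{t_j}Q_{1-t}\,dt$ for $j<k$. Distance to a convex set is a convex function, and $c_j=t_{j+1}L_{j+1}$. Therefore

$$\operatorname{dist}(\theta_j,\ c_j\mathcal N_{j+1})\le\int_{t_{j+1}}^{t_j}a(t)\,dt+c_j\rho_{j+1}\le2R. \tag{9}$$

*Step 1: concentration.* Say that a function $\xi(X,U)$ has *type $\nu$* if $|\xi|\lesssim L_\nu$ and $E[\xi^2|X]\lesssim t_\nu L_\nu^2$. For fixed $0\le w\le2$, Bernstein's inequality gives

$$\Big|\frac1n\sum_iw(X_i)\xi(X_i,U_i)-\langle w,E[\xi|X=\cdot\,]\rangle\Big|\lesssim\|w\|L_\nu\sqrt{\frac{t_\nu kz_\nu}n}+\frac{L_\nu kz_\nu}n\le kR(\|w\|+\rho_\nu), \tag{10}$$

except with probability $2e^{-C_1kz_\nu}$. Here $C_1$ can be any large absolute constant.

For layer $j$ we apply (10) with $\nu\le j+1$, so that $\rho_\nu\le\rho_{j+1}$. The weights are the positive and negative parts of elements of $\mathcal N_{j+1}-\mathcal N_{j+1}$. There are at most $2e^{2z_{j+1}}\le2e^{2z_\nu}$ of them. For each pair $(j,\nu)$, the steps below use a deterministic list of at most $Ce^{kz_\nu}$ functions of type $\nu$. Since $kz_\nu\gtrsim\log n$, a union bound makes all these instances of (10) hold together, for both $Y$ and $-Y$, with probability at least $1-n^{-3}$. We work on this event.

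*Step 2: truncation.* Fix $j<k$ and put $\bar Y=\min(Y,L_{j+1})$. For $q\le L_{j+1}$,

$$(Y-q)_+=(\bar Y-q)_++(Y-L_{j+1})_+.$$

So replacing $Y$ by $\bar Y$ leaves $V_j-V_{j+1}$ unchanged. Make this replacement. For $l\in\{j,j+1\}$ put

$$B=\mathbf 1\{U>1-t_l\},\qquad S_l=E[B\bar Y|X=\cdot\,]=\int_0^{t_l}\min(Q_{1-t},L_{j+1})\,dt.$$

Then $S_j-S_{j+1}=\theta_j$. We claim that each of our nonnegative weights satisfies

$$|V_l(w)-\langle w,S_l\rangle|\lesssim k^2R(\|w\|+\rho_{j+1}). \tag{11}$$

*Step 3: lower bound on $V_l$.* For every $q$,

$$\ell_{1-t_l}(\bar Y,q)\ge t_lq+B(\bar Y-q)=B\bar Y-(B-t_l)q.$$

When $B=1$ we have $-L_l\le q_l\le\bar Y\le2L_l$, so $B\bar Y$ has type $l$.

Write $q=\max_{\nu\le l}L_\nu v_\nu\in\mathcal Q_l$ as $\sum_{\nu\le l}d_\nu$, where

$$d_l=L_lv_l,\qquad d_\nu=\Big(L_\nu v_\nu-\max_{\nu<\nu'\le l}L_{\nu'}v_{\nu'}\Big)_+\quad(\nu<l).$$

We have $|d_\nu|\le3L_\nu$, because the inner maximum is at least $-L_{\nu+1}$. Since $d_\nu$ depends only on $v_\nu,\dots,v_l$, it ranges over at most $e^{kz_\nu}$ functions. Since $t_l\le t_\nu$, the function $(B-t_l)d_\nu$ has type $\nu$, and its conditional mean is zero. Summing (10) over these terms proves the lower bound in (11).

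*Step 4: upper bound on $V_l$.* Take $q^*=\max_{\nu\le l}L_\nu v_\nu^*$. Since $q_\nu\le q_l$ for $\nu\le l$,

$$q_\nu-e_\nu\le q^*\le q_l+\sum_{\nu'\le l}e_{\nu'}\qquad(\nu\le l).$$

The intervals $J_\nu=(1-t_{\nu-1},1-t_\nu]$, with $t_0=1$, have lengths $t_\nu$ and partition $(0,1-t_l]$. If $U\in J_\nu$, then $\bar Y\le q_\nu$, so $(\bar Y-q^*)_+\le e_\nu$. If $B=1$, then $(\bar Y-q^*)_+\le\bar Y-q_l+e_l$. Hence

$$\ell_{1-t_l}(\bar Y,q^*)\le\big[t_lq_l+B(\bar Y-q_l+e_l)\big]+\sum_{\nu\le l}\big(t_l+\mathbf 1\{U\in J_\nu\}\big)e_\nu.$$

The bracket has type $l$ and the $\nu$-th summand has type $\nu$. The conditional mean of the right side is at most $S_l+3\sum_{\nu\le l}t_\nu e_\nu$. Now (8), (10) and the Cauchy–Schwarz inequality prove the upper bound in (11).

*Step 5: recovering the layers.* By (11), every $w\in\mathcal N_{j+1}-\mathcal N_{j+1}$ satisfies

$$|T_j(w)-\langle w,\theta_j\rangle|\lesssim k^2R(\|w\|+\rho_{j+1}).$$

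Let $v^\circ\in\mathcal N_{j+1}$ attain the distance in (9). The criterion in (4) is $O(k^2R)$ at $v^\circ$, and hence also at $\hat v_j$. Taking $w=\hat v_j-v^\circ$ gives

$$c_j\|w\|^2\lesssim k^2R(\|w\|+\rho_{j+1}).$$

If $\|w\|\le\rho_{j+1}$, then $c_j\|w\|\le R$. Otherwise the last display gives $c_j\|w\|\lesssim k^2R$. In both cases $\|\hat\theta_j-\theta_j\|\lesssim k^2R$.

The same argument applies to $-Y$, whose quantiles are $-Q_{1-u}$. The orders left out, those with $\bar u<t_k$, contribute at most

$$2\int_0^{t_k}\Lambda(t)\,dt\le2R_n/\rho(2)\lesssim R.$$

Summing over the layers proves (a).

*Step 6: choice of $R$.* We use Lepski's method [17]. Consider the grid of values $2^i/n$, $i\ge0$, that are at most $2n$. Select the smallest grid value $\hat R$ such that

$$\|\hat\mu_{\hat R}-\hat\mu_R\|\le2C_0R\log^3n\quad\text{for all grid values }R\ge\hat R,$$

and put $\hat\mu=\hat\mu_{\hat R}$.

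With probability at least $1-1/n$, part (a) holds at every grid value $R\ge R^*$. The smallest such value $R'$ is at most $2R^*$ and passes the test. Thus $\hat R\le R'$, and $\|\hat\mu-\mu\|\le3C_0R'\log^3n$. This proves (b). **Q.E.D.**

## B Proof of Theorem 2

**proof:** We have

$$R_n\le\int_0^{1/n}\Lambda(t)\,dt+\log n\sup_{1/n\le t\le1/2}t\Lambda(t)\rho(nt). \tag{12}$$

We bound the two terms separately. All our laws have the form $Y=g(X)W$, where $g\in K$ is positive and $W>0$ is continuous and independent of $X$. This is the required form, with $Z=W/E[W]-1$.

Let $D$ have density $2\sin^2(\pi z)$ on $[0,1]$, and let $V$ be an independent uniform variable on $[0,1]$.

*The first term.* Take $g=1$ and $\eta=\Lambda(1/2)/2$. Let $W_0=\eta e^{-D}$. Let $W_1=\Lambda(V)e^{-D}$ if $V<1/(2n)$, and $W_1=W_0$ otherwise. Both laws satisfy (5).

Their means differ by at least $(4e)^{-1}\int_0^{1/n}\Lambda$. The total variation distance between the two samples is at most $1/2$. Under one of the two laws, any estimator therefore errs by at least half this difference with probability at least $1/4$.

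*The second term: a local packing.* Fix $t\in[1/n,1/2]$. Put $m=nt$, $\rho=\rho(m)$ and $\varepsilon=c_1\rho/\log n$, where $c_1$ is a small absolute constant.

We have $H(\rho/2)>m\rho^2/4$, $H(2)=0$ and $\rho\gtrsim n^{-1/2}$. Among the $O(\log n)$ scales $b=2^i\rho/2<2$, $i\ge0$, there is therefore one with $H(2b)<\infty$ and

$$H(b)-H(2b)\gtrsim m\rho^2/\log n.$$

A maximal $2b$-separated set is a $2b$-net. By the pigeonhole principle, some ball of radius $2b$, centered at an element $f_0\in K$, contains a finite $b$-separated subset of $K$ whose log-cardinality is $\gtrsim m\rho^2/\log n$.

Shrink this subset towards $f_0$ by the factor $\varepsilon/b\le1$. By convexity we obtain $f_1,\dots,f_N\in K$ with

$$\|f_l-f_{l'}\|\ge\varepsilon\ \ (l\ne l'),\qquad\|f_l-f_0\|\le2\varepsilon,\qquad\log N\gtrsim m\rho^2/\log n. \tag{13}$$

We may assume $N\ge4$. Otherwise, use $f_0=0$ and the constants $\pm\varepsilon/2$, $\pm3\varepsilon/2$.

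*The second term: the noise.* Put $g_l=(2+f_l)/3\in K$, which takes values in $[1/3,1]$. Using an independent coin, set

$$W=\begin{cases}\Lambda(t)e^{-D}&\text{with probability }t,\\ \Lambda(1/2)e^{-TV}&\text{with probability }1-t,\end{cases}$$

where $T$ is large. The $u$-quantile of $W$ is at most $\Lambda(1/2)$ for $u\le1-t$, and is always at most $\Lambda(t)$. Thus $Y=g_l(X)W$ satisfies (5). The conditional means are separated by at least $\varepsilon t\Lambda(t)/(3e)$.

In the second case of the coin, replace the response $g_l(X)W$ by $W$. This changes the law of the sample by at most $n\log3/T$ in total variation, which we make smaller than $1/20$. Also reveal the coins to the estimator. Only the first case now carries information about $l$.

In that case $\log(Y/\Lambda(t))=\log g_l(x)-D$ has a density $p_{l,x}\le2$ supported in $[-3,0]$. Define the reference density

$$\bar p_x=(1-\varepsilon^2)p_{0,x}+\tfrac13\varepsilon^2\mathbf 1_{[-3,0]}.$$

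The square root of the density of $D$ is Lipschitz on $\mathbb R$. Hence

$$\int(\sqrt{p_{l,x}}-\sqrt{\bar p_x})^2\lesssim(f_l(x)-f_0(x))^2+\varepsilon^2,\qquad p_{l,x}/\bar p_x\le6/\varepsilon^2.$$

We use the inequality $\mathrm{KL}(p,\bar p)\le(2+\log\|p/\bar p\|_\infty)\int(\sqrt p-\sqrt{\bar p})^2$ from [18]. It shows that the Kullback–Leibler divergence of each modified sample law from a common reference law is at most $Cm\varepsilon^2\log(e/\varepsilon)$. By (13), this is at most $\frac14\log N$ when $c_1$ is small.

By Fano's inequality, every rule for identifying $l$ has average error probability at least $1-\frac14-\frac{\log2}{\log N}\ge\frac14$. In the unmodified experiment the error probability is at least $1/5$. So, for some $l$, the estimation error is $\gtrsim t\Lambda(t)\rho(nt)/\log n$ with probability at least $1/5$. Together with (12) and the bound for the first term, this proves the theorem. **Q.E.D.**

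## C Proof of Theorem 3

**proof:** Averages of elements of $K$ lie in the closure of $K$ in $L^2$ of any probability measure. We may therefore treat them as elements of $K$ in the inequalities below.

Fix a layer $u<u'$ with index $j$. Put $t=t_j$ and $\theta=\int_u^{u'}Q_v\,dv$, and let $\hat\theta$ be its LS fit. We shall prove

$$E\|\hat\theta-\theta\|\lesssim\sqrt{\log n}\;t\,\Lambda(t/4)\,r(\lceil nt\rceil). \tag{14}$$

Replacing $Y$ by $-Y$ reflects the layers and negates the pseudo-responses. So we need only treat the central layer and the upper layers. Rescale so that $\Lambda(t/4)=1$. Then $1-u$ and $1-u'$ lie in $[t/2,2t]$, and the functions

$$\hat g=(\hat\theta-\theta)/(2t),\qquad\hat\delta_v=\hat q_v-Q_v\quad(v=u,u')$$

belong to $2K$. Put $A=\mathbf 1\{U>1-4t\}$, which does not depend on the random orders. Until Step 4 we condition on those orders.

*Step 1: the basic inequality.* We use Knight's decomposition [19],

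$$\ell_v(Y,Q_v+\delta)-\ell_v(Y,Q_v)=\delta\xi_v+\varphi_v(\delta),$$

where

$$\xi_v=1-v-\mathbf 1\{U>v\},\qquad\varphi_v(\delta)=\begin{cases}(Q_v+\delta-Y)_+&\text{if }U>v,\\(Y-Q_v-\delta)_+&\text{if }U\le v.\end{cases}$$

Unlabelled sums below run over the sample. Optimality of $\hat q_v$ gives $\sum\varphi_v(\hat\delta_v)\le-\sum\hat\delta_v\xi_v$. Since $\varphi_v\ge0$ and $|\hat g|\le2$,

$$\Big|\sum\hat g\,\varphi_v(\hat\delta_v)\Big|\le2\sum\varphi_v(\hat\delta_v)\le-3\sum\hat\delta_v\xi_v-\sum A\varphi_v(\hat\delta_v).$$

Let $Y^*=\ell_u(Y,Q_u)-\ell_{u'}(Y,Q_{u'})$. By (2), $E[Y^*|X]=\theta$. Optimality of the LS fit over a convex class gives $2t\sum\hat g^2\le\sum\hat g(\tilde Y-\theta)$. Combining these facts, we obtain $\sum\Gamma(\hat g,\hat\delta_u,\hat\delta_{u'})\ge0$, where

$$\Gamma(g,\delta_u,\delta_{u'})=g(Y^*-\theta)-2tg^2+g(\delta_u\xi_u-\delta_{u'}\xi_{u'})-\sum_{v\in\{u,u'\}}\big(3\delta_v\xi_v+A\varphi_v(\delta_v)\big).$$

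The quantities $|Y^*-\theta|$ and $|\xi_v|$ are always $O(1)$, and they are $O(t)$ when $A=0$. Hence $\Gamma$ is $C(t+A)$-Lipschitz in the three function values on $[-2,2]^3$.

*Step 2: curvature.* For $0<h\le t/4$, put $\Delta_{v,h}=Q_{v+h}-Q_{v-h}$. Restrict $U$ to $[v,v+h]$ if $\delta>0$, and to $[v-h,v]$ if $\delta<0$. This gives

$$E[A\varphi_v(\delta)|X]\ge h(|\delta|-\Delta_{v,h})_+.$$

Define the function

$$M_v=4+\sum_h t\Delta_{v,h}/h,$$

where $h$ runs over the numbers $t2^{-i}$ in $[t/n,t/4]$.

Given $x$ and $0<|\delta|\le2$, choose $h=t2^{-i}$ with $h\le t|\delta|/(2M_v)<2h$. Then $h\le t/4$. If $h\ge t/n$, we have $\Delta_{v,h}\le|\delta|/2$, so the conditional expectation is at least $t\delta^2/(8M_v)$. If $h<t/n$, then $t\delta^2/(8M_v)\le t/n$. In both cases

$$E[A\varphi_v(\delta)|X]\ge\frac{t\delta^2}{8M_v}-\frac tn. \tag{15}$$

Each of $u,u'$ is uniform on an interval of length at least $t/2$. The quantiles involved are monotone and bounded by 1. Averaging over the order therefore gives $E_v\Delta_{v,h}(x)\le8h/t$, and so

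$$E_vM_v(x)\le\bar M:=C\log n\qquad\text{for every }x. \tag{16}$$

*Step 3: symmetrization.* For fixed arguments, (15) gives

$$E\Gamma\le-2t\|g\|^2-\frac t8\sum_v\int\frac{\delta_v^2}{M_v}\,dP+\frac{2t}n.$$

With Step 1 this yields

$$nt\|\hat g\|^2\le1+\sup_{g,\delta_u,\delta_{u'}\in2K}\Big\{\sum(\Gamma-E\Gamma)-nt\|g\|^2-\frac{nt}8\sum_v\int\frac{\delta_v^2}{M_v}\,dP\Big\}.$$

We symmetrize and apply Maurer's vector contraction inequality [20] in the following form. If $|\psi_i(s)-\psi_i(s')|\le|y_i(s)-y_i(s')|_2$ for vector-valued functions $y_i$, then for any deterministic function $F$,

$$E\sup_s\Big\{\sum_i\epsilon_i\psi_i(s)+F(s)\Big\}\le E\sup_s\Big\{\sqrt2\sum_{i,l}\epsilon_{il}\,y_{il}(s)+F(s)\Big\}.$$

This form follows by iterating the one-index lemma of [20], which allows an arbitrary additive term.

After contraction the supremum separates over the three functions. We obtain

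$$nt\,E\|\hat g\|^2\le1+E\Psi(1)+E\Psi(M_u)+E\Psi(M_{u'}), \tag{17}$$

where

$$\Psi(M)=\sup_{f\in2K}\Big\{C\sum_i\epsilon_i(t+A_i)f(X_i)-\frac{nt}8\int\frac{f^2}M\,dP\Big\}.$$

*Step 4: averaging over the orders.* The function $\Psi$ is nondecreasing in $M$. The important point is that it is also concave in $M$.

Fix the sample and the signs, and choose near-maximizers $f_v$ for $\Psi(M_v)$. Their average lies in $2K$. By the Cauchy–Schwarz inequality, pointwise,

$$\frac{(E_vf_v)^2}{E_vM_v}\le E_v\frac{f_v^2}{M_v}.$$

With (16), this gives $E_v\Psi(M_v)\le\Psi(\bar M)$. The right side of (17), averaged over the orders, is thus at most $1+3E\Psi(\bar M)$.

*Step 5: localization.* Put $m=\lceil nt\rceil\le2nt$, $\sigma=r(m)$ and

$$G=\sup_{f\in K,\ \|f\|\le\sigma}\ \sum_i\epsilon_i(t+A_i)f(X_i).$$

By rescaling, the corresponding sum for any $f\in2K$ is at most $2G(1+\|f\|/\sigma)$. Maximizing over $\|f\|$ gives

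$$\Psi(\bar M)\lesssim G+\bar MG^2/(m\sigma^2).$$

The $A_i$ are independent of the inputs, and $E\sum A_i\le4m$. Expected Rademacher suprema are nondecreasing and subadditive in the sample size. By (7), the expected supremum with multipliers $A_i$ is therefore at most $5m\sigma^2$. Since $EA_i\ge t$, Jensen's inequality gives the same bound with multipliers $t$. Thus $EG\le10m\sigma^2$.

For a supremum of sums of independent, centered, uniformly bounded terms, the variance is at most a constant times the sum of its expectation and the largest variance of an individual sum [21, ch. 11]. Hence $\operatorname{Var}G\lesssim m\sigma^2$. Since $m\sigma^2\ge1$, we get $EG^2\lesssim(m\sigma^2)^2$.

It follows that $E\Psi(\bar M)\lesssim m\sigma^2\log n$, and so $E\|\hat g\|^2\lesssim\sigma^2\log n$. Undoing the rescaling proves (14).

Finally, by monotonicity,

$$t\Lambda(t/4)\,r(\lceil nt\rceil)\le8\int_{t/8}^{t/4}\Lambda(v)r(nv)\,dv.$$

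The orders left out contribute at most $2\int_0^{2/n}\Lambda\lesssim\int_0^{2/n}\Lambda(v)r(nv)\,dv$. Summing over the layers proves the theorem. **Q.E.D.**

## D Proof of Properties 1–3

**proof of Property 1:** Put $\beta=1/(2+p)$. By (3), $\rho(m)\asymp\min(1,m^{-\beta})$. Hence

$$R_n\asymp n^{-\gamma}+n^{-\beta}\int_{1/n}^{1/2}t^{\gamma-\beta-1}\,dt.$$

This is of order $n^{-\min(\beta,\gamma)}$, with an extra logarithm when $\beta=\gamma$. Theorems 1 and 2 give the first claim.

The Hölder ball has $p=d/s$ [13]. When $s>d/2$, the entropy integral converges, and the standard chaining bound gives (7) with $r(m)=\min(1,Cm^{-s/(2s+d)})$. Theorem 3 then applies.

For the last claim, partition the cube into cells of side $h$. Let $\mu$ be a sum of smooth nonnegative bumps of height $ch^s$, one per cell, each of which may be present or absent. Put $b=h^{-s/(\alpha-1)}$. Let $Y=b$ with conditional probability $\mu(x)/b$, and $Y=0$ otherwise. Then $E[|Y|^\alpha|X]\le1$.

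Switching one bump changes the law of the sample by at most $nh^{d+s}/b=nh^{d+s/\gamma}$ in total variation. Choose $h\asymp n^{-1/(d+s/\gamma)}$ so that this is at most $1/2$. Assouad's lemma gives root mean squared error $\gtrsim h^s\asymp n^{-\gamma s/(s+\gamma d)}$. **Q.E.D.**

**proof of Property 2:** The units form a bounded VC-subgraph class of dimension $O(d)$. Their expected Rademacher supremum on $m$ points is therefore $O(\sqrt{dm})$, and taking the closed convex hull does not increase it. So (7) holds with $r(m)=\min\{1,C(d/m)^{1/4}\}$. Splitting the integral in Theorem 3 at $t=\min(d/n,1/2)$ gives the stated rate. **Q.E.D.**

**proof of Property 3:** On $\{-1,1\}^d$, the supremum norm of an affine function is the $\ell_1$ norm of its coefficients, and its $L^2(P)$ norm is their $\ell_2$ norm. So $K$ is the unit $\ell_1$ ball of $\mathbb R^{d+1}$. Its entropy is $\min(d,\varepsilon^{-2})$ up to factors logarithmic in $d$ and $1/\varepsilon$ [22]. Thus, for $1\le m\le n$ and up to logarithmic factors,

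$$\rho(m)=\min\{m^{-1/4},\sqrt{d/m}\}.$$

The expectation in (7) is at most

$$\min\{\sqrt{2m\log(2d+2)},\ r(m)\sqrt{(d+1)m}\},$$

so $r$ can be chosen of the same order as $\rho$, up to logarithmic factors.

Again up to logarithmic factors, both $R_n$ and the bound of Theorem 3 equal

$$\max_{1\le m\le n}\ (m/n)^\gamma\min\{m^{-1/4},\sqrt{d/m}\}.$$

Since $\gamma<1/2$ and $d^2\le n$, the maximum is attained at $m=1$ or at $m=d^2$. It equals $n^{-\gamma}\max\{1,d^{2\gamma-1/2}\}$, and $2\gamma-1/2=3/2-2/\alpha$. Over an $\ell_1$ ball, quantile regression is a linear program and LS is a convex quadratic program. **Q.E.D.**

## References

[1] I. Takeuchi, Y. Bengio and T. Kanamori. Robust regression with asymmetric heavy-tail noise distributions. Technical Report 1198, Université de Montréal, 2001. Also *Neural Computation*, 14, 2002.

[2] L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 44, 2016.

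[3] Q. Sun, W.-X. Zhou and J. Fan. Adaptive Huber regression. *Journal of the American Statistical Association*, 115, 2020.

[4] A. Tajdini, J. C. H. Lee, J. Scarlett and K. Jamieson. Optimal linear regression without a variance. arXiv:2611.27983, 2026.

[5] Y. Baraud and G. Maillard. Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Application to shape-restricted regression. arXiv:2506.00852, 2025.

[6] R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 46, 1978.

[7] T. Kanamori and I. Takeuchi. Conditional mean estimation under asymmetric and heteroscedastic error by linear combination of quantile regressions. *Computational Statistics & Data Analysis*, 50, 2006.

[8] H. Zou and M. Yuan. Composite quantile regression and the oracle model selection theory. *Annals of Statistics*, 36, 2008.

[9] B. Zhao and Y. Yang. Minimax rates of convergence for nonparametric location-scale models. arXiv:2307.01399, 2023.

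[10] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 26, 2002.

[11] D. Chetverikov, Y. Liu and A. Tsyvinski. Weighted-average quantile regression. arXiv:2203.03032, 2022.

[12] X. He, K. M. Tan and W.-X. Zhou. Robust estimation and inference for expected shortfall regression with many regressors. *Journal of the Royal Statistical Society B*, 85, 2023.

[13] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.

[14] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 1985.

[15] P. L. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33, 2005.

[16] A. R. Barron. Approximation and estimation bounds for artificial neural networks. *Machine Learning*, 14, 1994.

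[17] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 35, 1990.

[18] L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4, 1998.

[19] K. Knight. Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics*, 26, 1998.

[20] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, 2016.

[21] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[22] C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *Journal of Approximation Theory*, 40, 1984.
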